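# Blind Restoration of a Random Image under Unknown Two-sided Doubly Stochastic Blur: Recovery Threshold and Polynomial-time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix-variable methods for blind image restoration fit the model $G=H_1XH_2+W$ with two unknown nonnegative, normalized blur matrices. This paper determines, up to logarithmic factors, how ill-conditioned the blur may be if a single observation $G$ is to determine the image. The $n\times n$ image has independent pixels from a fixed, known, bounded and skewed law. The blurs are arbitrary fixed doubly stochastic matrices with condition numbers at most $\kappa$, and neither shift invariance nor small support is assumed. Root-mean-square error is measured up to the unavoidable permutation of rows and columns. If $\kappa=o(\sqrt n/\log^8 n)$ and the noise, after inverse filtering with the true blur, has relative size $o(1/\log^4n)$, an exhaustive estimator has vanishing error. If $\kappa\ge3\sqrt{n\log n}$, exponentially small adversarial noise prevents every estimator from improving on a constant image by any prescribed fraction in the worst case. A randomized polynomial-time algorithm has vanishing error when $\kappa\le n^{1/60}$ and the relative noise is at most $n^{-1/2}$.

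*Keywords:* Matrix-variable optimization; blind image restoration; space-variant blur; doubly stochastic matrix; identifiability; tensor decomposition.

## 1. Introduction

Blind image restoration is a principal application of matrix-variable optimization. When the blur acts separately on columns and rows, the degradation is $G=H_1XH_2+W$, so two $n\times n$ matrices replace one operator on $n^2$ pixels. Huang, Xia and Ye [1] built a deblurring method on this model, and matrix-form neural networks were applied to it in [2]. Chai et al. [3] gave a distributed event-triggered implementation.

The optimization problem in [3] treats $H_1$ and $H_2$ as free matrices, constrained only by nonnegativity and unit sums. It therefore has about $3n^2$ unknowns and $n^2$ observations. The analysis in [3] concerns convex subproblems, and the quality of the restored image is assessed by experiment. It leaves open whether the constraints and one observation determine the image at all.

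Recovery guarantees for blind deconvolution use much more structure. Ahmed, Recht and Romberg [4] place the signal and the kernel in known subspaces. Kuo et al. [5] treat a short kernel and a random sparse signal. The multichannel results [6, 7] allow a long filter but require many independent inputs. All of these assume shift invariance. Debarnot and Weiss [8] allow space-variant operators that lie in a known low-dimensional subspace and act on isolated spikes.

Independent component analysis [9] and dictionary learning [10, 11] allow an unstructured mixing matrix, but they use many independent samples. The same is true of their two-sided versions [12, 13]. Neyshabur and Panigrahy [14] factor a single matrix, under the assumption that all its factors are random and sparse. In the matrix observation model there is only one sample, both blur matrices are arbitrary, and each of them destroys the independence that would help to estimate the other. To our knowledge, no earlier guarantee covers this setting.

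This paper shows that nonnegativity and normalization compensate for the missing samples. Throughout, the pixels are independent with a fixed, known, bounded and skewed law. The blurs are doubly stochastic, do not depend on the image, and have condition numbers at most $\kappa$. The main contributions are as follows:

- For $\kappa=o(\sqrt n/\log^8n)$, one observation determines the image with vanishing error, up to row and column permutations (Theorem 4.1). The noise may be adversarial, with relative size $o(1/\log^4 n)$ after inverse filtering. The estimator takes exponential time.
- The order $\sqrt n$ is optimal up to logarithms. For $\kappa\ge3\sqrt{n\log n}$, worst-case recovery is impossible under exponentially small adversarial noise (Theorem 4.2).
- A polynomial-time algorithm succeeds for $\kappa\le n^{1/60}$ and relative noise at most $n^{-1/2}$ (Theorem 4.3). If every point-spread function peaks at its own pixel with a fixed margin, the permutations can also be removed.

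Several ingredients are classical. Whitening followed by a non-Gaussian contrast comes from [9, 15]. The finite approximation in Lemma 2.2 combines Maurey's sampling argument with a matrix tail bound, as in spectral sparsification [16]. Random contractions of a moment tensor are standard in tensor decomposition [17, 18].

Section 2 collects preliminaries. Section 3 states the problem and the two algorithms. Section 4 contains the main results, Section 5 gives two applications, and Section 6 concludes. The analysis of the polynomial-time algorithm is in the Appendix.

## 2. Preliminaries

### 2.1. Matrices and Tensors

Write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Let $\mathbf 1$ be the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $e_r$ the $r$-th basis vector. The letter $\Pi$ denotes a permutation matrix. We assume that $n$ is large and put $\ell=\log n$.

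For an invertible matrix $P$, write $|P|=(P^TP)^{1/2}$ and call $P|P|^{-1}$ its polar factor. A three-way tensor $S$ is viewed as a trilinear form, so $S(g,\cdot,\cdot)$ is a matrix. The tensor $R^{\otimes3}S$ is obtained by applying $R$ in all three modes.

### 2.2. Concentration Inequalities

Let $\xi\in\mathbb R^{n\times n}$ have independent, identically distributed entries with

$$\mathbb E\xi_{ij}=0,\qquad \mathbb E\xi_{ij}^2=1,\qquad \mathbb E\xi_{ij}^3=\gamma\ne0,\qquad|\xi_{ij}|\le K.\tag{1}$$

Positive constants $c$ and $C$ depend only on $K$ and $\gamma$ and may change from line to line.

**Lemma 2.1.** [19, 20, 21]

1. *(Talagrand) If $f$ is convex and $L$-Lipschitz in the Frobenius norm, then $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|\ge t)\le Ce^{-ct^2/L^2}$. If $f\ge0$, the same holds with $(\mathbb Ef^2)^{1/2}$ in place of $\mathbb Ef$.*
2. *We have $\mathbb P(\|\xi\|>C\sqrt n)\le2e^{-n}$. If $\|M\|_F=1$, then $\mathbb P(|\langle M,\xi\rangle|>t)\le2e^{-t^2/(2K^2)}$.*
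3. *(McDiarmid) If changing one column of $\xi$ changes $f$ by at most $b$, then $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-2t^2/(nb^2)}$.*
4. *(Matrix Bernstein) Let $Z_k$ be independent centered $n\times n$ matrices with $\|Z_k\|\le b$. Suppose that $\|\sum\mathbb EZ_kZ_k^T\|$ and $\|\sum\mathbb EZ_k^TZ_k\|$ are at most $v$. Then $\mathbb P(\|\sum Z_k\|\ge t)\le2n\exp(-t^2/(2v+2bt/3))$.*

### 2.3. Doubly Stochastic Matrices

**Definition 2.1.** *For $\kappa\ge1$, let $\mathcal D_\kappa$ be the set of nonnegative invertible $n\times n$ matrices $A$ with $A\mathbf 1=A^T\mathbf 1=\mathbf 1$ and $\|A^{-1}\|\le\kappa$.*

Every $A\in\mathcal D_\kappa$ has $\|A\|=1$, so $\kappa$ bounds its condition number.

For $0<\delta\le1/2$, put $m=\lceil8\kappa^2\ell/\delta^2\rceil$. Let $\mathcal N$ be the set of matrices of condition number at most $3\kappa$ in which every column is an average of $m$ basis vectors. Then

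$$\log|\mathcal N|\le mn\ell\le9\kappa^2n\ell^2/\delta^2.\tag{2}$$

**Lemma 2.2.** *For every $A\in\mathcal D_\kappa$ there is $\tilde A\in\mathcal N$ with $\|A^{-1}\tilde A-I\|\le\delta$.*

*Proof.* For each $r$, draw indices $i(r,1),\dots,i(r,m)$ independently from the probability vector $a_r=Ae_r$. Let column $r$ of $\tilde A$ be the average of the vectors $e_{i(r,k)}$. Then

$$A^{-1}\tilde A-I=\frac1m\sum_{r,k}Z_{rk},\qquad Z_{rk}=(A^{-1}e_{i(r,k)}-e_r)e_r^T.$$

These summands are independent and centered, and $\|Z_{rk}\|\le2\kappa$. Since the rows of $A$ sum to one,

$$\sum_{r,k}\mathbb EZ_{rk}Z_{rk}^T\preceq m\sum_rA^{-1}\operatorname{diag}(a_r)A^{-T}=mA^{-1}A^{-T}\preceq m\kappa^2I.$$

Also $\sum_{r,k}\mathbb EZ_{rk}^TZ_{rk}\preceq m\kappa^2I$. By Lemma 2.1(4), the required inequality fails with probability at most $2n\exp(-m\delta^2/(4\kappa^2))<1$. When it holds, the condition number of $\tilde A$ is at most $\kappa(1+\delta)/(1-\delta)\le3\kappa$. □

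For an orthogonal matrix $O$, define $s(O)=n^{-1}\sum_{i,r}O_{ir}^3\in[-1,1]$.

**Lemma 2.3.** *If $O$ is orthogonal and $s(O)\ge1-\eta^2$, then $\|O-\Pi\|_F\le4\eta\sqrt n$ for some $\Pi$.*

*Proof.* Let $m_i=\max_rO_{ir}$. Each row is a unit vector, so $\sum_rO_{ir}^3\le m_i$, and hence $\sum_i(1-m_i)\le\eta^2n$.

Rows with $m_i>3/4$ attain their maxima in different columns. Extend this assignment to a permutation $\Pi$. Such a row contributes $2(1-m_i)$ to $\|O-\Pi\|_F^2$. Any other row contributes at most $4\le16(1-m_i)$. □

## 3. Problem description and algorithm design

### 3.1. Problem Description

We observe one matrix

$$G=H_1XH_2+W\in\mathbb R^{n\times n},\tag{3}$$

where $X$, $H_1$, $H_2$ and $W$ are unknown.

**Assumption 1.** *The image is $X=\mu J+\sigma\xi$, where $\xi$ satisfies (1) and $\sigma>0$. The pixel law is known and does not depend on $n$.*

**Assumption 2.** *The matrices $H_1,H_2\in\mathcal D_\kappa$ are deterministic.*

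**Assumption 3.** *The noise $W$ may depend arbitrarily on $X$, $H_1$ and $H_2$, subject to $\|H_1^{-1}WH_2^{-1}\|_F\le\nu\sigma n$.*

Thus $\nu$ bounds the relative error of inverse filtering with the true blur. The bounds $\kappa$ and $\nu$ are known.

Put $A=H_1$, $B=H_2^T$ and $N=H_1^{-1}WH_2^{-1}/\sigma$. Because $AJB^T=J$, the standardized observation is

$$Y=(G-\mu J)/\sigma=A(\xi+N)B^T,\qquad\|N\|_F\le\nu n.\tag{4}$$

Permutations of the rows and columns of $X$ can be absorbed into the blur. We therefore measure the error of an estimate $\hat X=\mu J+\sigma\hat\xi$ by

$$d(\hat\xi,\xi)=\frac1n\min_{\Pi_1,\Pi_2}\|\hat\xi-\Pi_1\xi\Pi_2\|_F.\tag{5}$$

The constant image $\hat\xi=0$ has error $1+o(1)$ with high probability.

**Remark 1.** *Assumption 1 includes binary images of any fixed density in $(0,1)$ other than $1/2$. Assumption 2 imposes both row and column sums, as the circulant blurs modeled in [3] do. It allows a different point-spread function for every row and every column, with halos and distant ghosts. Our results concern this feasible set, and we make no claim about minimizers of the total-variation objective in [3].*

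### 3.2. Exhaustive Algorithm Design

Let $\omega=2K\sqrt\ell$. Define $\psi_+(t)$ to be $0$ for $t\le0$, $t^3$ on $[0,\omega]$, and $\omega^3+3\omega^2(t-\omega)$ for $t\ge\omega$. This function is convex and $3\omega^2$-Lipschitz. The truncated skewness of a matrix is

$$\Psi(Z)=\frac1{n^2}\sum_{i,j}\big[\psi_+(Z_{ij})-\psi_+(-Z_{ij})\big].$$

We use the convention $0/0=0$. The constant $C_0\ge16$ below is fixed in the proof of Theorem 4.1.

---

**Algorithm 1** Exhaustive blind restoration

**Input:** $Y$, $\kappa$, $\nu$.

1. Set $\delta=C_0\big((\kappa/\sqrt n)^{1/2}+\nu\big)\ell$. If $\delta>1/100$, return $0$.
2. For each $(\tilde A,\tilde B)\in\mathcal N^2$, compute $Z=\tilde A^{-1}Y\tilde B^{-T}$ and $\Phi=|\det\tilde A\det\tilde B|^{1/n}\|Z\|_F$.
3. Retain the pairs with $\Phi\le(1+10\delta)\min\Phi$.

**Output:** among the retained pairs, the matrix $\hat\xi=nZ/\|Z\|_F$ with the largest value of $\Psi(\hat\xi)/\gamma$.

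---

### 3.3. Polynomial-time Algorithm Design

For $q=2,3$, let $\mathcal P_q$ be the polytope of nonnegative $q$-way arrays whose entries sum to at most one whenever any one index is fixed.

---

**Algorithm 2** Blind restoration by stochastic moments

**Input:** $Y$, $\kappa$.

1. Clip the entries of $Y$ to $[-K,K]$, and let $y_1,\dots,y_n$ be the resulting columns. Form
$$\hat\Sigma=\frac1n\sum_jy_jy_j^T,\qquad\hat T=\frac1{\gamma n}\sum_jy_j^{\otimes3}.$$
2. Let $\bar\Sigma$ and $\bar T$ be their Frobenius projections onto $\mathcal P_2$ and $\mathcal P_3$.
3. Clip the eigenvalues of $\bar\Sigma$ to $[\kappa^{-4},1]$, obtaining $\tilde\Sigma$. Set $R_A=\tilde\Sigma^{-1/2}$ and $S=R_A^{\otimes3}\bar T$.
4. Draw $h=\lceil3\log_2n\rceil$ independent standard Gaussian vectors $g_t$. Let $\Lambda_t^+$ and $\Lambda_t^-$ be the spectral projectors of $S(g_t,\cdot,\cdot)$ for its nonnegative and negative eigenvalues. For $\tau\in\{+,-\}^h$, form $\Gamma_\tau=\Lambda_h^{\tau_h}\cdots\Lambda_1^{\tau_1}$.
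5. Take a top right singular vector from each of the $n$ matrices $\Gamma_\tau$ of largest Frobenius norm. Let $\hat O_A$ be an orthogonal matrix nearest to the matrix with these columns. Choose the sign of each column $u$ of $\hat O_A$ so that $S(u,u,u)\ge0$.
6. Repeat steps 1–5 with $Y^T$ to obtain $R_B$ and $\hat O_B$.

**Output:** $\hat\xi=nZ/\|Z\|_F$, where $Z=\hat O_A^TR_AYR_B\hat O_B$.

---

**Remark 2.** *Algorithm 2 solves four convex quadratic programs with at most $n^3$ variables, and performs polynomially many matrix products and spectral decompositions. It uses the constraints on the blur twice. Nonnegativity prevents the blur on one side from canceling the skewness needed on the other side. The unit sums place the moments in the polytopes $\mathcal P_q$, where they can be estimated from only $n$ dependent columns.*

## 4. Main Results

**Theorem 4.1.** *Under Assumptions 1–3, with probability at least $1-Ce^{-n}$, Algorithm 1 returns $\hat\xi$ with*

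$$d(\hat\xi,\xi)\le C\Big(\big(\kappa/\sqrt n\big)^{1/2}+\nu\Big)^{1/4}\log n.$$

*In particular, the error tends to zero in probability if $\kappa=o(\sqrt n/\log^8n)$ and $\nu=o(1/\log^4n)$.*

*Proof.* It suffices to prove $d\le C\ell^{3/4}\delta^{1/4}$. Since always $d\le1+K$, we may assume $\delta\le1/100$. Then $\kappa\le\sqrt n$, $\delta\ge1/n$ and $16\ell\nu\le\delta$. Write $\xi'=\xi+N$.

**Step 1: one event for all candidates.** For a pair $(\tilde A,\tilde B)$, let $P$ and $Q$ be the positive multiples of $\tilde A^{-1}A$ and $\tilde B^{-1}B$ with $|\det P|=|\det Q|=1$. These matrices are deterministic, and

$$\Phi=n|\det A\det B|^{1/n}\varphi,\qquad\varphi=\frac1n\|P\xi'Q^T\|_F.$$

Thus step 3 of the algorithm compares the values of $\varphi$, and the candidate output is $P\xi'Q^T/\varphi$. The condition numbers of $P$ and $Q$ are at most $3\kappa^2\le n^2$, so their singular values are at most $n^2$.

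Let $O_1,O_2$ be the polar factors of $P,Q$, and put $L=4\sqrt\ell$. Let $P_L$ and $Q_L$ be obtained from $|P|$ and $|Q|$ by lowering to $L$ every eigenvalue that exceeds $L$. Set $a=\|P_L\|_F^2/n$ and $b=\|Q_L\|_F^2/n$. We claim that, simultaneously for all pairs,

$$\big|\|P_L\xi Q_L\|_F-n\sqrt{ab}\big|\le\delta n,\tag{6}$$

$$\big|\Psi(O_1\xi O_2^T)-\gamma s(O_1)s(O_2)\big|\le C\delta.\tag{7}$$

The function $\xi\mapsto\|P_L\xi Q_L\|_F$ is convex and $L^2$-Lipschitz, with second moment $n^2ab$. The function $\xi\mapsto\Psi(O_1\xi O_2^T)$ is a difference of two convex $(3\omega^2/n)$-Lipschitz functions.

Each entry of $O_1\xi O_2^T$ has the form $\langle M,\xi\rangle$ with $\|M\|_F=1$. By Lemma 2.1(2), truncation at $\omega$ changes its expected cube by at most $C/n$. The average of the untruncated expected cubes is exactly $\gamma s(O_1)s(O_2)$.

By Lemma 2.1(1), a fixed pair therefore violates (6) or (7) with probability at most $C\exp(-c\delta^2n^2/\ell^2)$. The choice of $\delta$ and (2) give

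$$\frac{\delta^2n^2}{\ell^2}\ge C_0^2\kappa n^{3/2},\qquad\log|\mathcal N^2|\le\frac{18\kappa n^{3/2}}{C_0^2}.$$

For a large enough $C_0$, a union bound proves the claim with probability at least $1-Ce^{-n}$. We also include in this event the bounds $\|\xi\|\le C\sqrt n$ and $\|\xi\|_F\le(1+\delta)n$. The rest of the proof is deterministic.

**Step 2: a clipped determinant inequality.** We show that

$$a-1\ge\frac1{2n}\|P_L-I\|_F^2,\tag{8}$$

and likewise for $b$ and $Q_L$.

Let $p_1,\dots,p_n$ be the eigenvalues of $P_L$, and let $f$ be the fraction of eigenvalues of $|P|$ that were lowered. Put $\chi(x)=x-1-\log x\ge0$ and $\bar\chi=n^{-1}\sum_i\chi(p_i^2)$. Since $\det|P|=1$ and $\|P\|\le n^2$,

$$a-1=\bar\chi+\frac1n\sum_i\log p_i^2\ge\bar\chi-4\ell f.$$

Moreover $\bar\chi\ge f\chi(L^2)\ge fL^2/2=8\ell f$, so $a-1\ge\bar\chi/2$. The inequality $\chi(p^2)\ge(p-1)^2$ now gives (8).

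The noise satisfies $\|P_LNQ_L\|_F\le L^2\nu n\le\delta n$. Lowering singular values cannot increase the norm, so (6) and (8) give, for every pair,

$$n\varphi\ge\|P_L\xi'Q_L\|_F\ge n(\sqrt{ab}-2\delta)\ge n(1-2\delta).\tag{9}$$

**Step 3: retained pairs are nearly orthogonal.** Call the pair supplied by Lemma 2.2 the reference pair. For it, $\|P\|$ and $\|Q\|$ are at most $(1+\delta)/(1-\delta)$. Hence

$$\varphi\le\Big(\frac{1+\delta}{1-\delta}\Big)^2(1+2\delta)\le1+7\delta\le(1+10\delta)(1-2\delta).$$

By (9), the reference pair is retained, and every retained pair has $\varphi\le1+18\delta$.

Fix a retained pair. By (8) and (9), $1\le a,b\le1+C\delta$. Thus $\|P_L-I\|_F$ and $\|Q_L-I\|_F$ are at most $C\sqrt{\delta n}$, and

$$\|P_L\xi'Q_L-\xi\|_F\le\delta n+L\|\xi\|\,\|P_L-I\|_F+\|\xi\|\,\|Q_L-I\|_F\le Cn\sqrt{\delta\ell}.$$

In the eigenbases of $|P|$ and $|Q|$, the matrices $|P|\xi'|Q|$ and $P_L\xi'Q_L$ multiply each entry of $\xi'$ by numbers $x$ and $y$ with $x\ge y\ge0$. Since $(x-y)^2\le x^2-y^2$, inequality (9) yields

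$$\big\||P|\xi'|Q|-P_L\xi'Q_L\big\|_F^2\le n^2\varphi^2-\|P_L\xi'Q_L\|_F^2\le C\delta n^2.$$

Combining these bounds and using $|\varphi-1|\le18\delta$, we obtain

$$\big\|P\xi'Q^T/\varphi-O_1\xi O_2^T\big\|_F\le Cn\sqrt{\delta\ell}.\tag{10}$$

**Step 4: skewness selects permutations.** The function $\Psi$ is $(3\omega^2/n)$-Lipschitz. By (7) and (10), every retained pair satisfies

$$\big|\Psi(P\xi'Q^T/\varphi)/\gamma-s(O_1)s(O_2)\big|\le C\ell^{3/2}\sqrt\delta.$$

For the reference pair, $P$ and $Q$ are within $C\delta$ of $I$ in spectral norm, and so are their polar factors. This gives $s(O_1)s(O_2)\ge1-C\delta$. The selected pair therefore has

$$s(O_1)s(O_2)\ge1-\eta^2,\qquad\eta^2=C\ell^{3/2}\sqrt\delta.$$

If $\eta\ge1$, the theorem is trivial. Otherwise the two factors have the same sign. Replacing $(O_1,O_2)$ by $(-O_1,-O_2)$ if necessary leaves $O_1\xi O_2^T$ unchanged and makes both factors at least $1-\eta^2$.

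Lemma 2.3 and $\|\xi\|\le C\sqrt n$ then give $d(O_1\xi O_2^T,\xi)\le C\eta$. Together with (10), this proves $d(\hat\xi,\xi)\le C\ell^{3/4}\delta^{1/4}$. □

The next theorem shows that the range of $\kappa$ in Theorem 4.1 can be enlarged by at most a polylogarithmic factor.

**Theorem 4.2.** *Let Assumption 1 hold and fix $\eta\in(0,1)$. There is $c_\eta>0$ such that the following holds for all large $n$. Suppose that $\kappa\ge3\sqrt{n\log n}$ and $\nu\ge e^{-c_\eta n}$. Then for every estimator, possibly randomized, there are blurs and noise satisfying Assumptions 2 and 3 for which*

$$\mathbb P\big(d(\hat\xi,\xi)\ge1-\eta\big)\ge1-e^{-n}.$$

*Proof.* It suffices to take $\kappa=3\sqrt{n\ell}$ and $\nu=e^{-c_\eta n}$. Let $\mathcal O$ be the group of orthogonal matrices that fix $\mathbf 1$. Draw $O_1,O_2$ independently from its Haar measure, and set

$$D=\frac Jn+\frac1\kappa\Big(I-\frac Jn\Big),\qquad A=DO_1,\qquad B=DO_2.$$

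Both matrices have unit row and column sums, and both inverses have norm $\kappa$.

Each entry of $O_1-J/n$ is a linear form, of norm at most one, in a uniform unit vector of $\mathbf 1^\perp$. It exceeds $t$ in absolute value with probability at most $2e^{-(n-1)t^2/2}$. With probability at least $1-1/n$, all entries are therefore at most $3\sqrt{\ell/n}=\kappa/n$ in absolute value. On this event $A=J/n+(O_1-J/n)/\kappa$ is nonnegative. Thus $A,B\in\mathcal D_\kappa$ with probability at least $1-2/n$.

To define the noise, use an orthonormal basis whose first vector is $\mathbf 1/\sqrt n$. A singular value decomposition of the block of $\xi$ on $\mathbf 1^\perp$ gives $\xi=UZ_0V^T$ with $U,V\in\mathcal O$. In this basis, $Z_0$ is supported on the first row, the first column and the diagonal, and its entries are bounded by $Kn$.

Round these entries to multiples of $\nu$, obtaining $Z$, and put $N=U(Z-Z_0)V^T$. Then $\|N\|_F\le\nu\sqrt{3n}\le\nu n$, and $Z$ takes at most $(3Kn/\nu)^{3n}$ values. The observation is

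$$Y=D\,(O_1U)\,Z\,(O_2V)^TD.$$

By Haar invariance, the pair $(O_1U,O_2V)$ is independent of $\xi$. Condition on this pair and on the estimator's randomness. The estimate is then a function of $Z$. Including all row and column permutations, it takes at most

$$(3Kn/\nu)^{3n}(n!)^2=\exp\big(3c_\eta n^2+O(n\ell)\big)$$

values.

For any fixed matrix $M$, the function $\|\xi-M\|_F$ is convex and $1$-Lipschitz, with second moment at least $n^2$. By Lemma 2.1(1), it is smaller than $(1-\eta)n$ with probability at most $Ce^{-c\eta^2n^2}$. Choose $c_\eta=c\eta^2/6$. A union bound then gives $\mathbb P(d<1-\eta)\le e^{-c\eta^2n^2/4}$ for large $n$.

This probability is averaged over $(A,B)$, and at least half of the pairs are admissible. Some admissible pair therefore has $\mathbb P(d<1-\eta)\le2e^{-c\eta^2n^2/4}\le e^{-n}$. □

**Remark 3.** *If nonnegativity is dropped, the same proof works with $D=I$. Recovery is then impossible even for blurs with unit sums and condition number one. Nonnegativity is what moves the threshold from $1$ to about $\sqrt n$.*

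**Theorem 4.3.** *Under Assumptions 1–3, Algorithm 2 returns $\hat\xi$ with*

$$\mathbb E\,d(\hat\xi,\xi)\le C\kappa^7\big(n^{-1/2}+\nu\big)^{1/4}\log^2n,\tag{11}$$

*where the expectation is over the image and the vectors $g_t$. In particular, the error tends to zero if $\kappa\le n^{1/60}$ and $\nu\le n^{-1/2}$. For fixed $\kappa$, it suffices that $\nu=o(1/\log^8n)$.*

*Proof.* See the Appendix. □

## 5. Applications for blind image restoration

### 5.1. Application to blur with a central peak

The permutations in (5) can be determined when each point-spread function is largest at its own pixel.

**Corollary 5.1.** *In addition to Assumptions 1–3, suppose that $A_{rr}\ge A_{ir}+\beta$ and $B_{rr}\ge B_{ir}+\beta$ for all $i\ne r$, where $0<\beta\le1$. Then the output of Algorithm 2 can be reordered in polynomial time so that $\mathbb E\|\hat\xi-\xi\|_F/n$ is at most $C/\beta$ times the right side of (11).*

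*Proof.* Use the notation of the Appendix. Since $\|R_A^{-1}\|\le1$ and $R_A^{-1}F_A=\sqrt{c_B}A$,

$$\|R_A^{-1}\hat O_A-\sqrt{c_B}A\Pi_A\|_F\le\eta_A\sqrt n.$$

Label each column of $R_A^{-1}\hat O_A$ by the position of its largest entry. Because $\sqrt{c_B}\ge1/\kappa$, a column with error below $\beta/(2\kappa)$ receives its true label. Thus at most $4\kappa^2\eta_A^2n/\beta^2$ labels are wrong.

Keep one column for each label that occurs, and assign the unused labels arbitrarily to the other columns. This at most doubles the number of errors. Do the same for $B$.

The entries of $\xi$ are bounded by $K$, so the misplaced rows and columns add at most $C\kappa(\eta_A+\eta_B)/\beta$ to the error. The bound (14) completes the proof. □

### 5.2. Application to piecewise constant and quantized images

Suppose that the image is constant on the cells of a known $k\times k$ grid, as in a two-dimensional barcode. Then $X=M\Xi M^T$, where $M$ repeats each coordinate $k$ times and $\Xi$ contains the cell values. Averaging the observation over the cells gives

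$$\frac{M^TGM}{k^2}=\frac{M^TH_1M}{k}\;\Xi\;\frac{M^TH_2M}{k}+\frac{M^TWM}{k^2}.$$

The two compressed blurs are again doubly stochastic. Theorems 4.1 and 4.3 therefore apply at size $n/k$ whenever $\Xi$, the compressed blurs and the averaged noise satisfy Assumptions 1–3. The original blurs need not be invertible.

If the pixel values are integers, rounding $\hat X$ recovers them exactly outside a fraction $4\sigma^2d(\hat\xi,\xi)^2$ of the positions, up to the permutations in (5). Indeed, each wrongly rounded pixel has error at least $1/2$.

## 6. Conclusions

For images with independent pixels from a known, bounded and skewed law, one matrix observation suffices to remove an arbitrary two-sided doubly stochastic blur. The error vanishes up to row and column permutations. The threshold for recovery that is robust to small adversarial noise is a condition number of order $\sqrt n$, up to logarithmic factors. Polynomial time suffices up to $n^{1/60}$ when the relative noise is at most $n^{-1/2}$.

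The exponent $1/60$ has not been optimized, and we do not know whether an efficient algorithm reaches the threshold. Symmetric pixel laws and general spatial dependence between pixels are not covered.

## Appendix

We first analyze steps 4 and 5 of Algorithm 2.

**Lemma A.1.** *Let $S$ be a symmetric tensor such that*

$$\Big\|S/\lambda-\sum_ro_r^{\otimes3}\Big\|_F\le\delta\sqrt n$$

*for some $\lambda>0$, some $\delta\le1$ and some orthogonal matrix $O=[o_1,\dots,o_n]$. Then steps 4 and 5 return $\hat O$ with*

$$\mathbb E\min_\Pi\|\hat O-O\Pi\|_F^2\le C(\delta\ell^2n+1).$$

*Proof.* By scaling and rotating, assume $\lambda=1$ and $O=I$. Write $S=\sum_re_r^{\otimes3}+E$ and $\delta_r=\|E(\cdot,\cdot,e_r)\|_F$. Then $\sum_r\delta_r^2\le\delta^2n$.

**One splitting.** For a Gaussian vector $g$, we have $S(g,\cdot,\cdot)=\operatorname{diag}(g)+E(g,\cdot,\cdot)$. Let $\Lambda^\pm$ be the two projectors of this matrix, and let $\Lambda^\pm_0$ be those of $\operatorname{diag}(g)$.

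Up to sign, $(\Lambda^+-\Lambda_0^+)e_r$ is the component of $e_r$ on eigenvalues that lie across zero from $g_r$. These eigenvalues are at distance at least $|g_r|$ from $g_r$. Hence

$$\|(\Lambda^+-\Lambda_0^+)e_r\|\le\min\Big\{1,\frac{\|E(g,\cdot,e_r)\|}{|g_r|}\Big\}\le\min\Big\{1,\delta_r+\frac{z_r}{|g_r|}\Big\},$$

where $z_r=\|E(g-g_re_r,\cdot,e_r)\|$. The variable $z_r$ is independent of $g_r$, and $\mathbb Ez_r\le\delta_r$.

For fixed $z\ge0$, we have $\mathbb E\min\{1,z^2/g_r^2\}\le2z$. The expected square of the left side above is therefore at most $C\delta_r$. Summing over $r$ gives

$$\mathbb E\|\Lambda^+-\Lambda_0^+\|_F^2\le C\delta n.$$

**All splittings.** Let $\Gamma_\tau^0$ be the product of the diagonal projectors, and put $\Theta^2=\sum_\tau\|\Gamma_\tau-\Gamma_\tau^0\|_F^2$. Telescope each difference into $h$ terms.

Multiplying a matrix by two complementary projectors and adding the squared norms preserves its squared Frobenius norm. So the squared norms of the $t$-th terms sum over $\tau$ to $2\|\Lambda_t^+-\Lambda_{0,t}^+\|_F^2$. The Cauchy–Schwarz inequality gives

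$$\mathbb E\Theta^2\le Ch^2\delta n.$$

With probability at least $1-1/n$, the $n$ sign strings $\tau(r)=(\operatorname{sign}(g_t)_r)_{t\le h}$ are distinct. On this event $\Gamma^0_{\tau(r)}=e_re_r^T$, and all other matrices $\Gamma_\tau^0$ vanish.

Call a string bad if $\|\Gamma_\tau-\Gamma_\tau^0\|_F\ge1/2$. There are at most $4\Theta^2$ bad strings. A string that is not bad has $\|\Gamma_\tau\|_F>1/2$ if it is some $\tau(r)$, and $\|\Gamma_\tau\|_F<1/2$ otherwise. Thus all but at most $8\Theta^2$ of the strings $\tau(r)$ are selected and are not bad.

For such a string, let $\epsilon_r=\|\Gamma_{\tau(r)}-e_re_r^T\|_F$. The best rank-one approximation of $\Gamma_{\tau(r)}$ is within $2\epsilon_r$ of $e_re_r^T$. Its right singular vector is therefore within $3\epsilon_r$ of $\pm e_r$.

The matrix of selected vectors is consequently within Frobenius distance $C\Theta$ of a signed permutation matrix. Passing to a nearest orthogonal matrix at most doubles this distance.

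**Signs.** The columns $u$ of this orthogonal matrix give orthonormal tensors $u^{\otimes3}$, so $\sum_uE(u,u,u)^2\le\delta^2n$. Hence all but $C(\Theta^2+\delta^2n)$ columns are within $1/10$ of their target $\pm e_r$ and satisfy $|E(u,u,u)|\le1/2$. For each such column, $S(u,u,u)$ has the sign of its target, so step 5 orients it correctly.

Therefore $\min_\Pi\|\hat O-\Pi\|_F^2\le C(\Theta^2+\delta^2n)$ when the sign strings are distinct. The complementary event contributes at most $4$ to the expectation. □

*Proof of Theorem 4.3.* Put

$$\varepsilon=\big(\sqrt{\ell/n}+\nu\big)^{1/2},\qquad\delta=C\kappa^{10}\varepsilon.$$

We may assume $\delta\le1$, since otherwise (11) follows from $d\le1+K$.

**Step 1: the moments.** Let $Y^0=A\xi B^T$. Its entries are convex combinations of entries of $\xi$, so they lie in $[-K,K]$. If step 1 is applied to $Y^0$, the expected moments are

$$\Sigma=c_BAA^T,\qquad T=t_B\sum_ra_r^{\otimes3},$$

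where $a_r=Ae_r$, $c_B=n^{-1}\sum_{j,k}B_{jk}^2$ and $t_B=n^{-1}\sum_{j,k}B_{jk}^3$.

Since $B$ is nonnegative and its entries sum to $n$, the Cauchy–Schwarz inequality gives $t_B\ge c_B^2$. Thus

$$\kappa^{-2}\le c_B\le1,\qquad c_B^2\le t_B\le1.\tag{12}$$

Because $A$ is doubly stochastic, $\Sigma\in\mathcal P_2$ and $T\in\mathcal P_3$.

Changing column $k$ of $\xi$ changes $Y^0_{ij}$ by at most $2KB_{jk}$. Since $\sum_jB_{jk}=1$, it changes each empirical moment of $Y^0$ by at most $C/n$. By Lemma 2.1(3), with probability at least $1-1/n$, all second and third moments of the columns and of the rows are within $C\sqrt{\ell/n}$ of their means. We work on this event, together with $\|\xi\|\le C\sqrt n$. The complement contributes $C/n$ to (11).

Put $w_i=n^{-1}\sum_j|(ANB^T)_{ij}|$. Then $\sum_iw_i\le\|ANB^T\|_F\le\nu n$. Clipping can only move an entry of $Y$ closer to that of $Y^0$, so

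$$|\hat T_{ii'i''}-T_{ii'i''}|\le C\big(\sqrt{\ell/n}+w_i+w_{i'}+w_{i''}\big).$$

With any one index fixed, the entries of $\bar T-T$ have absolute sum at most $2$. The projection inequality therefore gives

$$\|\bar T-T\|_F^2\le\langle\hat T-T,\bar T-T\rangle\le Cn\varepsilon^2.$$

The same argument gives $\|\bar\Sigma-\Sigma\|_F^2\le Cn\varepsilon^2$. Both projections are symmetric, because the polytopes and the empirical moments are invariant under permuting the indices.

**Step 2: whitening.** By (12), the spectrum of $\Sigma$ lies in $[\kappa^{-4},1]$. Clipping the eigenvalues of $\bar\Sigma$ thus does not increase its Frobenius distance to $\Sigma$.

The function $x^{-1/2}$ is $(\kappa^6/2)$-Lipschitz on this interval. The same Lipschitz bound holds for symmetric matrices in the Frobenius norm. Define

$$F_A=\sqrt{c_B}R_AA,\qquad O_A=\sqrt{c_B}\,\Sigma^{-1/2}A.$$

Then $O_A$ is orthogonal, and

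$$\|F_A\|\le\kappa^2,\qquad\|F_A-O_A\|_F\le C\kappa^6\varepsilon\sqrt n.\tag{13}$$

Let $\mathcal I=\sum_re_r^{\otimes3}$ and $\lambda=t_Bc_B^{-3/2}$. By (12), $\lambda\ge1/\kappa$, and $R_A^{\otimes3}T=\lambda F_A^{\otimes3}\mathcal I$.

Applying a matrix $M$ to one mode of $\mathcal I$ gives a tensor of Frobenius norm $\|M\|_F$. Telescoping over the three modes yields

$$\big\|S/\lambda-O_A^{\otimes3}\mathcal I\big\|_F\le\kappa^7\|\bar T-T\|_F+3\kappa^4\|F_A-O_A\|_F\le\delta\sqrt n.$$

Choose $\Pi_A$ to minimize $\eta_A=\|\hat O_A-F_A\Pi_A\|_F/\sqrt n$. Define $c_A$, $F_B$, $\Pi_B$ and $\eta_B$ by exchanging the roles of $A$ and $B$. Lemma A.1 and (13) give

$$\mathbb E(\eta_A+\eta_B)\le C\ell\sqrt\delta,\tag{14}$$

where the expectation is over the Gaussian vectors.

**Step 3: restoration.** The matrix $Z$ in Algorithm 2 satisfies

$$\sqrt{c_Ac_B}\,Z=(\hat O_A^TF_A)(\xi+N)(\hat O_B^TF_B)^T.$$

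We have $\|\hat O_A^TF_A-\Pi_A^T\|_F=\eta_A\sqrt n$ and $\|\hat O_A^TF_A\|\le\kappa^2$, and the same holds for $B$. Using $\|\xi\|\le C\sqrt n$, we get

$$\frac1n\big\|\sqrt{c_Ac_B}\,Z-\Pi_A^T\xi\Pi_B\big\|_F\le C\kappa^2(\eta_A+\eta_B)+\kappa^4\nu.$$

Rescaling to Frobenius norm $n$ at most doubles this error and adds $\big|\|\xi\|_F/n-1\big|$, whose expectation is at most $C/n$. Since $\kappa^4\nu\le\kappa^2\sqrt\delta$, inequality (14) gives

$$\mathbb E\,d(\hat\xi,\xi)\le C\kappa^2\ell\sqrt\delta\le C\kappa^7\ell\big(\sqrt{\ell/n}+\nu\big)^{1/4}.$$

This implies (11). □

## References

[1] L. Huang, Y. Xia, T. Ye, Effective blind image deblurring using matrix-variable optimization, IEEE Transactions on Image Processing 30 (2021) 4653–4666.

[2] Y. Xia, T. Ye, L. Huang, Analysis and application of matrix-form neural networks for fast matrix-variable convex optimization, IEEE Transactions on Neural Networks and Learning Systems (2023), doi:10.1109/TNNLS.2023.3340730.

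[3] Y. Chai, T. Xia, S. Qin, J. Feng, C. Xu, Analysis and application of distributed event-triggered algorithm for matrix-variable convex optimization, preprint.

[4] A. Ahmed, B. Recht, J. Romberg, Blind deconvolution using convex programming, IEEE Transactions on Information Theory 60 (2014).

[5] H.-W. Kuo, Y. Zhang, Y. Lau, J. Wright, Geometry and symmetry in short-and-sparse deconvolution, SIAM Journal on Mathematics of Data Science 2 (2020).

[6] Q. Qu, X. Li, Z. Zhu, A nonconvex approach for exact and efficient multichannel sparse blind deconvolution, in: Advances in Neural Information Processing Systems, 2019.

[7] L. Shi, Y. Chi, Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently, IEEE Transactions on Information Theory 67 (2021).

[8] V. Debarnot, P. Weiss, Blind inverse problems with isolated spikes, Information and Inference 12 (2023).

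[9] P. Comon, Independent component analysis, a new concept?, Signal Processing 36 (1994).

[10] D. A. Spielman, H. Wang, J. Wright, Exact recovery of sparsely-used dictionaries, in: Conference on Learning Theory, 2012.

[11] S. Arora, A. Bhaskara, R. Ge, T. Ma, More algorithms for provable dictionary learning, arXiv:1401.0579.

[12] J. Virta, B. Li, K. Nordhausen, H. Oja, Independent component analysis for tensor-valued data, Journal of Multivariate Analysis 162 (2017).

[13] Z. Shakeri, A. D. Sarwate, W. U. Bajwa, Identifiability of Kronecker-structured dictionaries for tensor data, IEEE Journal of Selected Topics in Signal Processing 12 (2018).

[14] B. Neyshabur, R. Panigrahy, Sparse matrix factorization, arXiv:1311.3315.

[15] D. Donoho, On minimum entropy deconvolution, in: Applied Time Series Analysis II, Academic Press, 1981.

[16] D. A. Spielman, N. Srivastava, Graph sparsification by effective resistances, SIAM Journal on Computing 40 (2011).

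[17] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, M. Telgarsky, Tensor decompositions for learning latent variable models, Journal of Machine Learning Research 15 (2014).

[18] T. Schramm, D. Steurer, Fast and robust tensor decomposition with applications to dictionary learning, in: Conference on Learning Theory, 2017.

[19] M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.

[20] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[21] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (2012).
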